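# A multiscale method of quasi-polynomial cost for common variational inclusions and fixed points on finite-dimensional Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ monotone variational inclusions and the fixed point problem of a nonexpansive mapping on an $n$-dimensional Hadamard manifold. We assume that a common solution exists, that the single-valued fields are Lipschitz on bounded sets, and that the set-valued fields have everywhere defined resolvents. We construct a splitting method that converges to the viscosity solution and reaches residual $\varepsilon$ in at most $N\Lambda^{14}(n\ell)^{O(\ln\ell)}$ operations. Here $\ell=\ln(N\Lambda/\varepsilon)$, and $\Lambda$ bounds the radius of a fixed ball, the curvature on it and the data on it. Exact arithmetic, geometric maps and evaluations of the data are all counted at unit cost. For a fixed problem, the residual therefore decays faster than every inverse power of the total work, without strong monotonicity or an error bound. The construction also gives a quasi-polynomial subgradient algorithm for Lipschitz geodesically convex minimization under a curvature bound.

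## 1. Introduction

Many equilibrium and optimization problems ask for a zero of $\Psi+\varphi$, where $\Psi$ is a single-valued monotone operator and $\varphi$ is a set-valued one. Splitting methods, such as that of Tseng [2], use only values of $\Psi$ and resolvents of $\varphi$. On a Hadamard manifold $M$ we study the problem of finding a point of

$$\Omega=\operatorname{Fix}(U)\cap\bigcap_{j=1}^N(\Psi_j+\varphi_j)^{-1}(0),\tag{1.1}$$

where $U$ is nonexpansive. Given a contraction $h$, the viscosity solution is the point $a=P_\Omega h(a)$ (see [3]).

Theorem 3.1 of [1] asserts that an inertial parallel Tseng method converges to $a$ when $M$ is finite dimensional and the $\Psi_j$ are Lipschitz. It gives no rate, and the non-summable viscosity weights $\delta_k$ prevent a fast one. For example, take $M=\mathbb R$, $\Psi=0$, $\varphi$ the normal cone of $\{0\}$, $U$ the identity and $h\equiv1$. The iterates of [1] are then $x_{k+1}=\delta_k$, so their errors are not summable.

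The rates we know for general monotone problems on manifolds are polynomial. Hu et al. [4] proved a last-iterate bound $O(k^{-1/2})$ for extragradient methods. Roux, Martínez-Rubio and Pokutta [5] obtained gradient complexity $\widetilde O(1/\varepsilon)$ for convex-concave problems. Linear convergence is known under additional hypotheses such as strong monotonicity [6].

In $\mathbb R^n$, ellipsoid methods do much better at high accuracy, also for variational inequalities and fixed points [7, 8, 9]. The obstacle on a manifold is that a cut $\{y:\langle u,\exp_w^{-1}y\rangle\le0\}$ is curved, and the curvature ruins a thin ellipsoid. The two closest works concern convex minimization.

- Rusciano [10] showed that a number of subgradients logarithmic in $1/\varepsilon$ suffices. His argument uses centerpoints, for which it supplies no efficient algorithm.
- Criscitiello, Martínez-Rubio and Boumal [11] gave an ellipsoid method in constant curvature. They asked for a method of cost $\operatorname{poly}(n)\log(1/\varepsilon)$ on general manifolds.

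We handle variable curvature by a recursion on scales. In a ball of radius $\rho$, cuts are flat up to an error of order $\rho^3$, so the ellipsoid method can use any cut that is deeper than this. We show that it then finds a cut of depth almost $\rho$. After $O(\log\log(1/\varepsilon))$ levels, a tiny forward step has become a step whose length hardly depends on $\varepsilon$, and a correction of Tseng's type makes global progress.

Under Assumption 3.1, the resulting method has the same limit as in [1]. After $W$ operations, for large $W$, its residual is at most $\exp(-\exp(c\sqrt{\ln W}))$ (Theorem 3.1 and Corollary 3.1). Section 4 gives a quasi-polynomial bound for the problem of [11] on Hadamard manifolds. To our knowledge both results are new in variable curvature. We do not obtain the polynomial bound requested in [11].

## 2. Preliminaries

Throughout, $M$ is a Hadamard manifold of dimension $n$, and $B(x,\rho)$ is a closed ball. We write $\log_x=\exp_x^{-1}$, and $\Gamma_{x,y}$ for parallel transport from $y$ to $x$ along the geodesic. The letter $C$ denotes absolute constants.

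We use the following standard facts [12, 13]. The distance between two geodesics is a convex function of time, and

$$\|\log_xp-\log_xq\|\le d(p,q).\tag{2.1}$$

The projection $P_X$ onto a nonempty closed convex set $X$ is nonexpansive, and $p=P_Xx$ satisfies $\langle\log_px,\log_py\rangle\le0$ for all $y\in X$. Fixed point sets of nonexpansive mappings are closed and convex.

The gradient of $\frac12d^2(\cdot,y)$ at $p$ is $-\log_py$. If the sectional curvature is at least $-\Lambda$ on a convex set containing $p$ and $y$, then Hessian comparison and $s\coth s\le1+s^2/3$ give

$$I\preceq\operatorname{Hess}\tfrac12d^2(\cdot,y)(p)\preceq\big(1+\tfrac13\Lambda d^2(p,y)\big)I.\tag{2.2}$$

**Definition 2.1.** A vector field $A$, possibly set-valued, is *monotone* if
$$\langle u,\log_xy\rangle+\langle v,\log_yx\rangle\le0\qquad(u\in A(x),\ v\in A(y)).$$
Its *resolvent* is defined by $w=J^A_\lambda x\iff\log_wx\in\lambda A(w)$. It satisfies the *range condition* if $J_\lambda^A$ is defined on all of $M$ for every $\lambda>0$. A single-valued field $F$ is *$L$-Lipschitz* if $\|\Gamma_{x,y}F(y)-F(x)\|\le Ld(x,y)$.

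Resolvents of monotone fields are single-valued and nonexpansive. The range condition holds for maximal monotone fields with domain $M$ and for subdifferentials of proper lower semicontinuous convex functions [12, 14].

**Lemma 2.1.** Let the curvature be at least $-\Lambda$ on a convex set $X$.

(i) If $w,y\in B(x,\rho)\subset X$, then
$$\|\Gamma_{x,w}\log_wy-(\log_xy-\log_xw)\|\le\tfrac43\Lambda\rho^3.$$

(ii) If $w,\exp_we\in B(z,s)\subset X$, then
$$d^2(\exp_we,z)\le d^2(w,z)-2\langle e,\log_wz\rangle+(1+\tfrac13\Lambda s^2)\|e\|^2.$$

**Proof.** Along the geodesic $\gamma$ from $x$ to $w$, the covariant derivative of $\log_\gamma y$ is $-H\dot\gamma$, where $H$ is the Hessian in (2.2). Since $\|H-I\|\le\Lambda(2\rho)^2/3$, integration gives (i). Part (ii) is Taylor's formula together with (2.2). ∎

**Lemma 2.2.** Let $T:M\to M$ be Lipschitz with constant $\phi\le1$, and put $V_T(x)=-\log_xTx$. Then

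$$\langle V_T(x),\log_xy\rangle+\langle V_T(y),\log_yx\rangle\le-(1-\phi)d^2(x,y).\tag{2.3}$$

Suppose also that $D$ is convex, $D\cup T(D)\subset X$ with $X$ as in Lemma 2.1, and $d(x,Tx)\le s$ on $D$. Then $V_T$ is $(2+\Lambda s^2/3)$-Lipschitz on $D$.

**Proof.** Let $x\ne y$, and let $g(t)$ be the distance between the geodesics from $x$ to $Tx$ and from $y$ to $Ty$. The left side of (2.3) equals $g(0)g'(0)$. By convexity, $g'(0)\le g(1)-g(0)\le-(1-\phi)g(0)$.

For $x,y\in D$, inserting $\log_xTy$ and using (2.1) and (2.2) gives
$$\|\log_xTx-\Gamma_{x,y}\log_yTy\|\le\big(2+\tfrac13\Lambda(s+d(x,y))^2\big)d(x,y).$$
Apply this to arbitrarily fine subdivisions of the geodesic from $x$ to $y$. ∎

**Lemma 2.3** (Németh [15]). If $F$ is a continuous field on a ball $B$, there is $b\in B$ with $\langle F(b),\log_bw\rangle\ge0$ for all $w\in B$. If $F$ is monotone, it follows that $\langle F(w),\log_wb\rangle\le0$ for all $w\in B$.

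Finally we recall the ellipsoid method in an $n$-dimensional Euclidean space. To *cut* the ellipsoid with centre $\xi$ and matrix $Q$ with a normal $v\ne0$ means to replace these by
$$\xi^+=\xi-\frac{q}{n+1},\qquad Q^+=\frac{n^2}{n^2-1}\Big(Q-\frac{2qq^{\top}}{n+1}\Big),\qquad q=\frac{Qv}{\sqrt{\langle Qv,v\rangle}}.$$
For $n=1$ one bisects the interval. The new ellipsoid contains the part of the old one in the *retained half-space* $\{p:\langle v,p-\xi\rangle\le0\}$. The volume is multiplied by at most $e^{-1/(2(n+1))}$ [7]. This proves the next lemma.

**Lemma 2.4.** Start from a ball of radius $\rho$. If a ball of radius $\rho'$ lies in the initial ball and in every retained half-space, then the number of cuts is at most $2n(n+1)\ln(\rho/\rho')$.

## 3. Main result

### 3.1. Assumption

Let $K\subset M$ be nonempty, closed and convex.

**(A1)** For $j=1,\dots,N$, the field $\Psi_j$ is monotone on $K$ and Lipschitz on bounded subsets of $K$. The field $\varphi_j$ is monotone, has its domain in $K$ and satisfies the range condition.

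**(A2)** $U:K\to K$ is nonexpansive, and the set $\Omega$ in (1.1) is nonempty.

**(A3)** $h:K\to K$ is a contraction with constant $\phi<1$.

The paper [1] assumes maximal monotonicity and takes the solvability of its backward step for granted. In (A1) we make solvability an explicit hypothesis.

Extend $U$ and $h$ to $M$ by composing with $P_K$. Put $T_0=U$ and $T_j=J_1^{\Psi_j+\varphi_j}$. Lemma 3.3(i) shows that these nonexpansive maps are defined on all of $M$. Thus $\Omega=\bigcap_{j=0}^N\operatorname{Fix}(T_j)$ is closed and convex, and the contraction $P_\Omega h$ has a unique fixed point $a$. We measure accuracy by the residual

$$r(x)=\max_{0\le j\le N}d(x,T_jx).$$

It is continuous and vanishes exactly on $\Omega$. If $r(x)\le\varepsilon$, then $d(x,Ux)\le\varepsilon$, and each $\Psi_j+\varphi_j$ has a value of norm at most $\varepsilon$ at a point within distance $\varepsilon$ of $x$.

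Fix $x_0\in M$ and put
$$R=1+d(x_0,a)+\frac{d(a,h(a))}{1-\phi}.$$
Call $\Lambda\ge8R$ *admissible* if:

- the curvature is at least $-\Lambda$ on $B(a,7R)$;
- each $\Psi_j$ is $\Lambda$-Lipschitz and bounded by $\Lambda$ on $K\cap B(a,7R)$.

By compactness, every sufficiently large $\Lambda$ is admissible.

An *operation* is an exact elementary operation on real numbers, or one evaluation of $\exp$, $\log$, $\Gamma$, $P_K$, $U$, $h$, some $\Psi_j$ or some $J^{\varphi_j}_\lambda$. Tangent vectors are given in orthonormal coordinates.

### 3.2. Algorithm

*Multiscale method for one vector field.*

**Initialization.** The inputs are $x_0\in M$, $\Lambda\ge2$, an integer $m\ge1$, a tolerance $\sigma>0$ and a routine returning vectors $\widetilde F(x)\in T_xM$. Put

$$\tau=\frac1{16\Lambda^3(m+1)},\qquad\theta=2^{-3^{m-1}},\qquad\eta=\frac{\tau\theta^2\sigma}4,\tag{3.1}$$

$$\rho_i=\tau2^{-3^i},\qquad c_i=1-4(m+1-i)\tau\qquad(0\le i\le m),$$

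$$S=\Big\lceil\frac{8\Lambda^2}{\tau^2}\Big\rceil,\qquad S_i=\Big\lfloor2n(n+1)\ln\frac{\rho_i}{\tau\rho_{i+1}}\Big\rfloor+1\qquad(0\le i<m).$$

**Procedure $\mathrm{Cut}_m(x)$.** Compute
$$g=\widetilde F(x),\qquad w=\exp_x(-\rho_mg/\|g\|),\qquad g'=\widetilde F(w),$$
and return $(w,g'/\|g'\|)$.

**Procedure $\mathrm{Cut}_i(x)$, for $i<m$.** Take the ball of radius $\rho_i$ about $0$ in $T_xM$ as the initial ellipsoid. Repeat the following at most $S_i$ times, with $\xi$ the current centre.

- If $\|\xi\|>\rho_i-\rho_{i+1}$, cut with normal $\xi$.
- Otherwise compute $(w,u)=\mathrm{Cut}_{i+1}(\exp_x\xi)$. If $\langle u,\log_wx\rangle\ge c_i\rho_i$, return $(w,u)$. If not, cut with normal $\Gamma_{x,w}u$.

**Iterative step.** Starting from $x=x_0$, repeat at most $S$ times: compute $(w,u)=\mathrm{Cut}_0(x)$ and replace $x$ by

$$x^+=\exp_w\big(\log_wx-\langle u,\log_wx\rangle u\big).\tag{3.2}$$

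**Stopping criterion.** As soon as any evaluation gives $\|\widetilde F(y)\|\le\sigma$, the whole algorithm stops *successfully* with output $y$. If any loop exhausts its bound, the algorithm stops with output $x_0$.

### 3.3. Algorithm

*Parallel splitting method for problem (1.1).*

**Initialization.** Given $x_0\in M$, $\Lambda\ge8$ and $0<\varepsilon\le\frac12$, put
$$\delta=\varepsilon^2/\Lambda^2,\qquad\sigma=\delta\varepsilon,\qquad\beta=\Lambda^{-6}.$$
With the notation (3.1), let $m\ge1$ be the least integer for which $(N+2)\Lambda^3\theta\le\sigma$. Put $P=\lceil4\Lambda^6\ln(N\Lambda/\eta)\rceil$.

**Step 1 (the routine $\widetilde F$).** Given $x$, set $w^j_0=P_Kx$ and compute, in parallel for $j=1,\dots,N$,

$$w^j_{l+1}=J^{\varphi_j}_\beta\Big(\exp_{w_l^j}\beta\big(\log_{w_l^j}x-\Psi_j(w_l^j)\big)\Big),\qquad0\le l<P.\tag{3.3}$$

Return
$$\widetilde F(x)=-\log_xUx-\sum_{j=1}^N\log_xw_P^j-\delta\log_xh(x).$$

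**Step 2.** Run Algorithm 3.2 with these inputs and return its output.

**Remark 3.1.**

1. Step (3.2) is a Riemannian form of the corrections of Tseng [2] and of Solodov and Svaiter [16]. Subproblems on small balls appear in [11, 17, 18]. The new ingredient is the recursive deepening of cuts in Lemma 3.1.
2. We do not use Lemma 2.1 of [1], which claims $\|\log_uw-\Gamma_{u,v}\log_vw\|\le d(u,v)$. By (2.2) the reverse inequality holds, and it is strict for non-collinear points of the hyperbolic plane.

The next two lemmas concern Algorithm 3.2 under the following hypothesis.

**(H)** $F$ is a monotone field on $M$ with a zero $z$, and $d(x_0,z)+1\le\Lambda$. On $D=B(z,d(x_0,z)+1)$ the curvature is at least $-\Lambda$, the field $F$ is $L$-Lipschitz, and $\|\widetilde F-F\|\le\eta$. Moreover, $8\Lambda\theta^2\le1$ and $L\theta^3\le\sigma$.

**Lemma 3.1.** Assume (H) and $B(x,\rho_i)\subset D$. Then $\mathrm{Cut}_i(x)$ evaluates $\widetilde F$ only in $B(x,\rho_i)$. It either stops the algorithm successfully, or returns $(w,u)$ with $\|u\|=1$, $F(w)\ne0$ and

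$$d(x,w)\le\rho_i,\qquad\langle u,\log_wx\rangle\ge c_i\rho_i,\qquad\Big\|u-\frac{F(w)}{\|F(w)\|}\Big\|\le\nu:=\frac{\tau\theta^2}2.\tag{3.4}$$

**Proof.** We use downward induction on $i$.

*The case $i=m$.* Both evaluations are in $B(x,\rho_m)$. If neither stops the algorithm, then $\|g\|,\|g'\|>\sigma>\eta$, so $F(w)\ne0$. For nonzero vectors we have
$$\big\|p/\|p\|-q/\|q\|\big\|\le2\|p-q\|/\|p\|.$$
This gives the last inequality of (3.4), since $2\eta/\sigma=\nu$. Also, $\rho_m=\tau\theta^3$ implies
$$\|g'-\Gamma_{w,x}g\|\le L\rho_m+2\eta\le2\tau\sigma.$$
Hence $u$ is within $4\tau$ of $\Gamma_{w,x}g/\|g\|=\rho_m^{-1}\log_wx$. Therefore $\langle u,\log_wx\rangle\ge(1-4\tau)\rho_m=c_m\rho_m$.

*The case $i<m$.* Write $\rho=\rho_i$, $\rho'=\rho_{i+1}$ and $\chi=\frac43\Lambda\rho^3$. We have $\rho^3=\tau^2\rho'$ and $\theta^2\le\rho'/\rho\le\frac14$. Consequently

$$2\chi\le\tau\rho',\qquad2\nu\rho\le\tau\rho'.\tag{3.5}$$

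Each recursive call is made at a point $y=\exp_x\xi$ with $B(y,\rho')\subset B(x,\rho)$, so the induction hypothesis applies to it. In particular, any pair that $\mathrm{Cut}_i(x)$ returns satisfies (3.4). It remains to show that the loop cannot perform $S_i$ cuts.

Take $b\in B(x,\rho)$ from Lemma 2.3, and put
$$\bar b=\log_xb,\qquad t=(1+\tau)\rho'/\rho\in(0,1),\qquad p=(1-t)\bar b.$$
We claim that the ball $Z\subset T_xM$ with centre $p$ and radius $\tau\rho'$ lies in every retained half-space.

All points of $Z$ have norm at most $(1-t)\rho+\tau\rho'=\rho-\rho'$. Thus $Z$ lies in the initial ball and survives every cut of the first kind.

Now consider a cut with normal $v=\Gamma_{x,w}u$, and put $\bar w=\log_xw$. Since $w\in B(x,\rho)$, we have $\langle F(w),\log_wb\rangle\le0$, and so $\langle u,\log_wb\rangle\le2\nu\rho$. By induction, $\langle u,\log_wy\rangle\ge c_{i+1}\rho'$. Lemma 2.1(i) turns these two inequalities into
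$$\langle v,\bar b-\bar w\rangle\le2\nu\rho+\chi,\qquad\langle v,\xi-\bar w\rangle\ge c_{i+1}\rho'-\chi.$$
Because the pair was not returned, we also have
$$\langle v,-\bar w\rangle=\langle u,\log_wx\rangle<c_i\rho.$$
Using (3.5), $c_i\le1$ and $c_{i+1}-c_i=4\tau$, we obtain

$$\begin{aligned}\langle v,p-\xi\rangle&=(1-t)\langle v,\bar b-\bar w\rangle+t\langle v,-\bar w\rangle-\langle v,\xi-\bar w\rangle\\&\le2\nu\rho+2\chi+\big((1+\tau)c_i-c_{i+1}\big)\rho'\le-\tau\rho'.\end{aligned}$$

Since $\|v\|=1$, the claim follows. By Lemma 2.4, at most $S_i-1$ cuts occur. ∎

**Lemma 3.2.** Under (H), Algorithm 3.2 stops successfully at a point $y\in D$ with $\|F(y)\|\le2\sigma$. Whenever $8\Lambda\theta^2\le1$, whether or not the rest of (H) holds, it uses at most $\Lambda^8(Cn^23^m)^{m+1}$ operations and calls of $\widetilde F$.

**Proof.** Suppose that the current iterate satisfies $d(x,z)\le d(x_0,z)$. Then $B(x,2\rho_0)\subset D$, so Lemma 3.1 applies. If $(w,u)$ is returned, put
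$$s=\langle u,\log_wx\rangle\in[c_0\rho_0,\rho_0],\qquad e=\log_wx-su.$$
Since $e\perp u$ and $c_0=1-1/(4\Lambda^3)$,
$$\|e\|^2\le(1-c_0^2)\rho_0^2\le\frac{\rho_0^2}{2\Lambda^3}.$$
In particular, $w$ and $x^+=\exp_we$ lie in $D$. Lemma 2.1(ii) and (2.1) give

$$\begin{aligned}d^2(x^+,z)&\le d^2(w,z)-2\langle e,\log_wz\rangle+(1+\tfrac13\Lambda^3)\|e\|^2,\\d^2(x,z)&\ge d^2(w,z)-2\langle e+su,\log_wz\rangle+s^2+\|e\|^2.\end{aligned}$$

Monotonicity gives $\langle F(w),\log_wz\rangle\le0$. Since $\rho_0=\tau/2$, it follows that
$$\langle u,\log_wz\rangle\le\nu\Lambda=\rho_0\theta^2\Lambda\le\rho_0/8.$$
Subtracting the two estimates and using $c_0^2\ge15/16$, we find
$$d^2(x^+,z)-d^2(x,z)\le\Big(\frac14-\frac{15}{16}+\frac16\Big)\rho_0^2\le-\frac{\tau^2}8.$$

By induction this holds at every step. As $d(x_0,z)<\Lambda$, fewer than $S$ steps can be completed. The algorithm therefore stops successfully at some $y\in D$, and $\|F(y)\|\le\sigma+\eta\le2\sigma$.

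For the cost, $\Lambda\le\theta^{-2}$ implies $\ln(1/\tau)\le C3^m$. Hence $2\le S_i\le Cn^23^m$. The total number of passes through all loops is at most $2S\prod_{i<m}S_i$, where $S\le C\Lambda^8(m+1)^2$. Apart from the passes nested inside it, each pass needs $O(n^2)$ operations and at most two calls of $\widetilde F$. ∎

We now verify (H) for Algorithm 3.3.

**Lemma 3.3.** Let Assumption 3.1 hold.

(i) Each $T_j$ is defined on all of $M$.

(ii) If $\Lambda$ is admissible and $x\in B(a,2R)$, then $d(w_P^j,T_jx)\le\eta/N$ for $j=1,\dots,N$.

**Proof.** Fix $j\ge1$ and drop it from the notation.

(i) For $s\in[0,1]$ and $w\in M$, put $\hat w=P_Kw$ and
$$\Phi_s(w)=J_1^\varphi\big(\exp_{\hat w}(\log_{\hat w}x-s\Psi(\hat w))\big).$$
This is a continuous homotopy, and $\Phi_0$ is constant. A fixed point $w$ of $\Phi_s$ lies in $K$ and satisfies $\log_wx\in(s\Psi+\varphi)(w)$. Also $(s-1)\Psi(p)\in(s\Psi+\varphi)(p)$ for $p\in\Omega$. By (2.1) and monotonicity,
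$$d^2(w,p)-d(x,p)\,d(w,p)\le\langle\log_wx,\log_wp\rangle\le\|\Psi(p)\|\,d(w,p).$$
So the fixed points are bounded uniformly in $s$. Since $M$ is diffeomorphic to $\mathbb R^n$, homotopy invariance of the Brouwer degree gives a fixed point of $\Phi_1$. This point is $Tx$.

(ii) Let $w^*=Tx$, which lies in $B(a,2R)$. On the convex set $X=K\cap B(w^*,4R)\subset B(a,6R)$ define
$$G(w)=\Psi(w)-\log_wx,\qquad E(w)=\exp_w(-\beta G(w)).$$
On $X$ we have $d(w,x)\le8R\le\Lambda$, so $\|G\|\le2\Lambda$. By (2.2), $G$ is Lipschitz with constant $\Lambda+1+\Lambda^3/3\le\Lambda^3$.

Let $\gamma$ be a unit-speed geodesic in $X$. Almost everywhere, the covariant derivative $G'$ of $G$ along $\gamma$ exists and satisfies
$$\langle G',\dot\gamma\rangle\ge1,\qquad\|G'\|\le\Lambda^3.$$
At such a point $w$ of $\gamma$, the velocity of the Lipschitz curve $E\circ\gamma$ is $Y(1)$. Here $Y$ is the Jacobi field along $s\mapsto\exp_w(-s\beta G(w))$ with $Y(0)=\dot\gamma$ and $Y'(0)=-\beta G'$.

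This last geodesic has length at most $2\beta\Lambda\le1$, so it stays in $B(a,7R)$. The Jacobi equation then gives
$$\|Y''\|\le4\Lambda^3\beta^2\|Y\|\le\tfrac18\beta\|Y\|.$$
Thus $\max\|Y\|\le2+\frac1{16}\beta\max\|Y\|$, and so $\max\|Y\|\le4$. Moreover,
$$\|Y(0)+Y'(0)\|^2\le1-2\beta+\beta^2\Lambda^6=1-\beta.$$
Taylor's formula in a parallel frame yields $\|Y(1)\|\le\sqrt{1-\beta}+\beta/4\le1-\beta/4$. Hence $E$ is $(1-\beta/4)$-Lipschitz on $X$.

Now $w_{l+1}=J_\beta^\varphi E(w_l)\in K$ and $w^*=J_\beta^\varphi E(w^*)$. Also $d(w_0,w^*)\le d(x,w^*)\le4R$. The iterates therefore stay in $X$, and $d(w_P,w^*)\le\Lambda e^{-\beta P/4}\le\eta/N$. ∎

**Lemma 3.4.** Let Assumption 3.1 hold, let $\delta>0$, and put
$$F=\sum_{j=0}^NV_{T_j}+\delta V_h.$$
Then $F$ is continuous and monotone, and for every $x\in M$,

$$\tfrac12r(x)^2+\delta(1-\phi)d^2(x,a)\le\delta\,d(a,h(a))\,d(x,\Omega)-\langle F(x),\log_xa\rangle.\tag{3.6}$$

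Moreover, $F$ has a zero $z$ with $d(z,a)\le d(a,h(a))/(1-\phi)$.

**Proof.** Continuity is clear, and monotonicity follows from (2.3). Since $T_j$ is nonexpansive and fixes $a$, (2.1) gives
$$2\langle\log_xT_jx,\log_xa\rangle\ge d^2(x,T_jx)+d^2(x,a)-d^2(T_jx,a)\ge d^2(x,T_jx).$$
By (2.3),
$$\langle\log_xh(x),\log_xa\rangle\ge(1-\phi)d^2(x,a)-\langle\log_ah(a),\log_ax\rangle.$$
Since $a=P_\Omega h(a)$, the projection inequality and (2.1) give
$$\langle\log_ah(a),\log_ax\rangle\le\langle\log_ah(a),\log_ax-\log_aP_\Omega x\rangle\le d(a,h(a))\,d(x,\Omega).$$
Together these prove (3.6).

Let $z$ be the point given by Lemma 2.3 for the ball $B(a,R)$. Then $\langle F(z),\log_za\rangle\ge0$. So (3.6) and $d(z,\Omega)\le d(z,a)$ yield $d(z,a)\le d(a,h(a))/(1-\phi)<R$. Thus $z$ is an interior point of the ball, which forces $F(z)=0$. ∎

**Theorem 3.1.** Let Assumption 3.1 hold, let $\Lambda\ge8$ and $0<\varepsilon\le\frac12$, and put $\ell=\ln(N\Lambda/\varepsilon)$. Algorithm 3.3 uses at most

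$$N\Lambda^{14}(n\ell)^{C\ln\ell}\tag{3.7}$$

operations. If $\Lambda$ is admissible, its output $x$ lies in $B(a,2R)$ and satisfies

$$r(x)\le\varepsilon,\qquad(1-\phi)\,d^2(x,a)\le R\,d(x,\Omega)+4R\varepsilon,\tag{3.8}$$

where $a=P_\Omega h(a)$.

**Proof.** The choice of $m$ gives $8\Lambda\theta^2\le1$, and its minimality gives $3^m\le C\ell$. Hence $P\le C\Lambda^6\ell$, and one call of $\widetilde F$ costs at most $CNn\Lambda^6\ell$ operations. Since $\ell\ge\ln16>e$, the cost bound of Lemma 3.2 gives (3.7).

Let $\Lambda$ be admissible, and take $F$ and $z$ from Lemma 3.4. We check (H).

- We have $d(x_0,z)+1\le R\le\Lambda$ and $D\subset B(a,2R)$, so the curvature bound holds on $D$.
- The maps $T_j$ and $h$ send $B(a,2R)$ into itself. By Lemma 2.2 with $s=4R$, the field $F$ is $L$-Lipschitz there with $L=(N+2)\Lambda^3$. The choice of $m$ gives $L\theta^3\le\sigma$.
- Lemma 3.3(ii) and (2.1) give $\|\widetilde F-F\|\le\eta$ on $D$.

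By Lemma 3.2, $x\in B(a,2R)$ and $\|F(x)\|\le2\delta\varepsilon$. Now (3.6) yields
$$\tfrac12r(x)^2+\delta(1-\phi)d^2(x,a)\le\delta\big(R\,d(x,\Omega)+4R\varepsilon\big)\le4\delta R^2.$$
Both parts of (3.8) follow, since $8\delta R^2\le\varepsilon^2$. ∎

The next result needs no knowledge of the curvature, the Lipschitz constants or the distance to a solution.

**Corollary 3.1.** Let Assumption 3.1 hold. For $k\ge1$, let $x_k$ be the output of Algorithm 3.3 started at $x_0$ with $\Lambda=k+8$ and $\varepsilon=2^{-k}$.

(i) The sequence $\{x_k\}$ converges to $a=P_\Omega h(a)$, and $r(x_k)\le2^{-k}$ for all large $k$.

(ii) There is $c>0$ such that, for all large $W$, the last $x_k$ completed within a total of $W$ operations satisfies
$$r(x_k)\le\exp\big(-\exp(c\sqrt{\ln W})\big).$$
In particular, this residual is $o(W^{-p})$ for every $p>0$.

(iii) Suppose in addition that $d(x,\Omega)\le\mu\,r(x)^\gamma$ on $B(a,2R)$ for some $\mu>0$ and $\gamma\in(0,1]$. Then $d(x_k,a)=O(2^{-\gamma k/2})$, and (ii) also holds for $d(x_k,a)$.

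**Proof.** For large $k$ the number $k+8$ is admissible, so $x_k\in B(a,2R)$ and $r(x_k)\le2^{-k}$. By compactness and the continuity of $r$, we have $d(x_k,\Omega)\to0$. Then (3.8) gives (i) and the estimate in (iii).

For fixed $n$ and $N$ and large $k$, (3.7) bounds the cost of $x_1,\dots,x_{k+1}$ by $\exp(C\ln^2k)$. The last completed index therefore satisfies $k\ge\exp(\sqrt{\ln W/C})$. This gives the bounds in terms of $W$. ∎

**Remark 3.2.** The bound (3.7) improves on polynomial rates at high accuracy. At moderate accuracy, or in very high dimension, methods such as [4, 5] can be cheaper. We have not optimized the power of $\Lambda$, and we do not analyse rounding errors.

## 4. Example: nonsmooth fields and convex minimization

In place of a numerical experiment, we apply Algorithm 3.2 to the problem of [11]. No continuity of the field is assumed here, and no resolvent is supplied.

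**Theorem 4.1.** Let $A$ be a monotone field on $M$ with nonempty values that satisfies the range condition. Suppose that $R,G>0$ and $\kappa\ge0$ are known such that:

- $A$ has a zero $z$ with $d(x_0,z)\le R$;
- on $B(x_0,4R)$, the curvature is at least $-\kappa$ and all values of $A$ have norm at most $G$.

For $0<\varepsilon\le1$, put $\Lambda=2+\kappa R^2$ and $\ell=\ln(8\Lambda/\varepsilon)$. Count a request for one element of $A(y)$ as an operation. Then a deterministic algorithm with only this access to $A$ finds, in $\Lambda^8(n\ell)^{C\ln\ell}$ operations, a point $x$ for which some $w\in M$ satisfies
$$d(x,w)\le\varepsilon R,\qquad\operatorname{dist}(0,A(w))\le\varepsilon G.$$
If $A=\partial f$ for a geodesically convex $f:M\to\mathbb R$, then also $f(x)-\min f\le\varepsilon GR$.

**Proof.** Rescale the metric and the field so that $R=G=1$. The curvature on $B(x_0,4)$ is then at least $-\Lambda$. Put $\sigma=\varepsilon/6$, and let $m\ge1$ be the least integer with $48\Lambda\theta\le\tau\sigma^2$, in the notation (3.1). Then $3^m\le C\ell$ and $8\Lambda\theta^2\le1$. Define
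$$\lambda=3\theta^3/\sigma\le1/\Lambda,\qquad F(x)=-\lambda^{-1}\log_xJ_\lambda^Ax.$$

The ball $D$ in (H) lies in $B(x_0,3)$. For $x\in D$, monotonicity between $x$ and $J_\lambda^Ax$ gives $d(x,J_\lambda^Ax)\le\lambda$. By Lemma 2.2, $F$ is monotone, and it is $L$-Lipschitz on $D$ with $L=3/\lambda$. Also $F(z)=0$ and $L\theta^3=\sigma$. To obtain (H), it remains to approximate $F$ within $\eta$.

*The routine $\widetilde F$.* Fix $x\in D$. We run the ellipsoid method in $T_xM$ from the ball of radius $\lambda$. We keep a list of functions $\psi_l(\xi)=\|\xi-o_l\|^2-r_l^2$, beginning with $\psi_0(\xi)=\|\xi\|^2-\lambda^2$. At the current centre $\xi$, proceed as follows.

- If $\psi_l(\xi)>0$ for some listed function, cut with normal $\xi-o_l$.
- Otherwise take a new index $l$, put $\xi_l=\xi$ and $y_l=\exp_x\xi_l$, and request $g_l\in A(y_l)$. Add to the list
$$\psi_l(\cdot)=\langle\,\cdot+\lambda\Gamma_{x,y_l}g_l,\ \cdot-\xi_l\rangle,$$
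which has the stated form with $0\le r_l\le\lambda$. Cut with normal $\xi-o_l$, or with any nonzero normal if this vector vanishes.

Stop after $\lfloor4n(n+1)\ln(1/\lambda)\rfloor+1$ cuts. Let $\hat\xi$ be the last centre at which a request was made, and put $\widetilde F(x)=-\hat\xi/\lambda$. Such a centre exists, since a request is made at $\xi=0$.

*Its accuracy.* The set $Z=\bigcap_l\{\psi_l\le0\}$ contains $\hat\xi$ and lies in every retained half-space. By Lemma 2.4 it contains no ball of radius $\lambda^3$.

Let $w=J_\lambda^Ax$ and $\xi^*=\log_xw$. Monotonicity gives, for $l\ge1$,
$$\lambda\langle g_l,\log_{y_l}w\rangle+\langle\log_wx,\log_wy_l\rangle\le0.$$
Applying Lemma 2.1(i) to both terms, we get $\psi_l(\xi^*)\le\frac83\Lambda\lambda^4$. This also holds for $l=0$.

Suppose that $\|\hat\xi-\xi^*\|>4\sqrt\Lambda\lambda^2$. Then the midpoint $p$ of $\hat\xi$ and $\xi^*$ satisfies, for every $l$,
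$$\psi_l(p)=\tfrac12\psi_l(\hat\xi)+\tfrac12\psi_l(\xi^*)-\tfrac14\|\hat\xi-\xi^*\|^2\le-2\lambda^4.$$
Since $r_l\le\lambda$, this implies $r_l-\|p-o_l\|\ge\lambda^3$. Then $Z$ contains the ball of radius $\lambda^3$ about $p$, a contradiction. Hence
$$\|\widetilde F(x)-F(x)\|\le4\sqrt\Lambda\,\lambda=12\sqrt\Lambda\,\theta^3/\sigma\le\eta.$$

*Conclusion.* Each call of $\widetilde F$ costs $(n\ell)^C$ operations. Lemma 3.2 therefore gives, within the stated cost, a point $x\in D$ with $\|F(x)\|\le2\sigma$. For $w=J_\lambda^Ax$, the vector $\lambda^{-1}\log_wx\in A(w)$ has norm at most $2\sigma$, and $d(x,w)\le2\lambda\sigma\le2\sigma$.

If $A=\partial f$, we use $d(w,z)\le d(x,z)\le2$ and the subgradient inequalities at $x$ and $w$ to obtain
$$f(x)-f(z)\le d(x,w)+2\sigma\,d(w,z)\le6\sigma=\varepsilon.\qquad∎$$
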